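\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathcal C}
\newcommand{\U}{\mathcal U}
\newcommand{\grid}{\mathcal G}
\newcommand{\reals}{\mathbb R}
\newcommand{\ex}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\vc}{{\bm c}}
\newcommand{\vu}{{\bm u}}
\newcommand{\vv}{{\bm v}}
\newcommand{\vo}{{\bm o}}
\newcommand{\vpi}{{\bm\pi}}
\newcommand{\ones}{\bm 1}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Optimal Second-order Bounds\\ for Experts and Combinatorial Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A second-order regret bound is the square root of a variance times a
complexity. Part of the complexity pays for finding a good action, and part
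pays for finding a good learning rate. For combinatorial games with $K$
coordinates, the method of Koolen and Van Erven spends $K\ln\ln T$ on the
learning rate, which can far exceed the entropy of the concept class. They
asked whether the factor $K$ is needed, and they asked for lower bounds.

We answer both questions for every concept class. For all horizons beyond a
small polynomial in $K$ we characterize the achievable complexities up to a
universal constant. The learning rate costs $\sum_k\ln(1+G_k\ln T)$, where
$G_k$ is the probability that two random concepts disagree in component $k$.
For spanning trees on $n$ vertices the optimal complexity is therefore
$n\ln T$ rather than $n^2\ln\ln T$, until $T$ becomes exponential in $n$. The
optimum is attained by a new method that learns a separate rate for each
component under arbitrary combinatorial constraints. So learning $K$ rates is
no more expensive than learning one.
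\end{abstract}

\section{Introduction}
This paper is about the cost of adapting to easy data in online learning
\citep{CBL06}. In the \emph{hedge setting} \citep{FS97} a learner repeatedly
distributes its weight over $N$ experts, and in round $t$ it incurs some
instantaneous regret $r_t^i$ compared to expert $i$. A \emph{second-order}
bound \citep{CMS07,GSE14} controls the regret $R_T^i=\sum_t r_t^i$ by the
variance $V_T^i=\sum_t(r_t^i)^2$. A \emph{quantile} bound \citep{CFH09} gets
better when many experts are good. The Squint algorithm of \citet{KE15} has
both features: for a prior $\pi$ on experts it ensures
\begin{equation}\label{eq:squint}
R_T^v~\prec~\sqrt{V_T^v\big(\KL(v\|\pi)+\ln\ln T\big)}
\qquad\text{for each distribution $v$ on experts.}
\end{equation}
Here $R_T^v$ and $V_T^v$ are averages under $v$, and $\prec$ hides constant
factors and an additive copy of the complexity term in brackets. The variance
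stops growing once the learner has settled on the comparator. For this reason
such bounds give fast rates on stochastic data \citep{KGE16}.

In a \emph{combinatorial game} the actions are concepts from a class
$\C\subseteq\{0,1\}^K$, such as paths, trees or matchings, and the loss is a
sum over coordinates \citep{KWK10}. Treating each concept as an expert gives
the wrong dependence on the range of the loss. \citet{KE15} therefore measure
the variance one coordinate at a time, and their Component iProd algorithm
ensures
\begin{equation}\label{eq:ciprod}
R_T^\vv~\prec~\sqrt{V_T^\vv\big(\KL(\vv\|\vpi)+K\ln\ln T\big)}
\qquad\text{for each $\vv$ in the convex hull of $\C$,}
\end{equation}
where the relative entropy is also summed over coordinates. The term
$K\ln\ln T$ pays for learning a single learning rate. It is a serious cost.
The uniform prior already has $\KL(\vv\|\vpi)\le K\ln2$, so neither a good
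prior nor a small class improves the order of the complexity in
\eqref{eq:ciprod}. \citeauthor{KE15} suspected that the factor $K$ is
wasteful, but were unable to remove it. They also left open the problem of
proving lower bounds in terms of their variance.

\paragraph{First Contribution}
We determine which second-order bounds are possible. To cover both settings at
once, we let a concept select one of at most $N$ \emph{options} in each of $K$
\emph{components}. Experts are the case $K=1$, and combinatorial games are the
case $N=2$. Suppose that we assign a complexity $A(\vc)\ge1$ to each concept
and ask for
\[
R_T^\vc~\prec~\sqrt{V_T^\vc A(\vc)}\qquad\text{for each $\vc\in\C$.}
\]
Theorem~\ref{thm:main} shows, for $T$ beyond roughly $(K\ln KN)^2$ and up to a
universal constant factor in $A$, that this can be done \emph{if and only if}
\begin{equation}\label{eq:frontier}
\ex_{p}[A(\vc)]~\ge~\sum_{k=1}^K H(v^k)+\sum_{k=1}^K\ln\big(1+G(v^k)\ln T\big)
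\qquad\text{for each distribution $p$ on $\C$.}
\end{equation}
Here $v^k$ is the marginal of $p$ on component $k$, $H$ is the entropy, and
$G(w)=1-\|w\|_2^2$ is the Gini index. The first sum is the cost of learning
the concept. The second is the cost of learning the learning rate.
Table~\ref{tab} lists the best constant $A$ for some standard games.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Game & From \eqref{eq:squint} or \eqref{eq:ciprod} & Optimal\\
\hline
$N$ experts & $\ln N+\ln\ln T$ & $\ln N+\ln\ln T$\\
All subsets of $K$ items & $K\ln\ln T$ & $K\ln\ln T$\\
Subsets of size $m\le K/2$ & $K\ln\ln T$ & $K\ln\big(1+\frac mK\ln T\big)$\\
Spanning trees on $n$ vertices, $n\times n$ permutation matrices
 & $n^2\ln\ln T$ & $n^2\ln\big(1+\frac1n\ln T\big)$\\
\hline
\end{tabular}
\caption{Order of the complexity that can be guaranteed for all concepts
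simultaneously.}\label{tab}
\end{table}

The question about the factor $K$ thus has a two-sided answer. It cannot be
reduced to $1$. In fact, as $T\to\infty$, the cost $K\ln\ln T$ is necessary
for \emph{every} class without constant coordinates. But for concepts of size
$m$ it can be replaced by $m\ln T$. For trees and permutations this is a
polynomial improvement at every polynomial horizon.

\paragraph{Second Contribution}
Component iProd runs one combinatorial learner for each learning rate and
aggregates the results. To reach \eqref{eq:frontier} we instead give each
component its own Squint potential, and combine the components by one convex
program. The resulting method, \emph{Component Squint}, has regret at most the
sum of the bounds that the components would have in isolation, whatever the
class $\C$. With the simplest prior it ensures
\begin{equation}\label{eq:intro.cs}
R_T^\vv~\prec~\sum_{k=1}^K\sqrt{V_T^{k,\vv}\big(\KL(v^k\|\pi^k)+\ln\ln V_T^{k,\vv}\big)},
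\end{equation}
where $V_T^{k,\vv}$ is the part of $V_T^\vv$ that comes from component $k$.
This already implies \eqref{eq:ciprod}, by Cauchy--Schwarz. Two further
priors, under which the learning rate depends on the option, remove the excess
cost and attain \eqref{eq:frontier}.

\subsection{Related work}
The potential that we use in each component, and the inequality that keeps it
under control, are due to \citet{KE15}. The closest analogue of
\eqref{eq:intro.cs} is the coordinate version of MetaGrad \citep{EKH21}. It is
limited to rectangular domains, and its authors leave open whether that can be
avoided. Their variance agrees with ours at the vertices of the cube, so
\eqref{eq:intro.cs} removes the limitation when competing with concepts. The
general reduction for constraints by \citet{CO18} controls the norm of the
modified losses, but not their individual coordinates.

\citet{CLW21} obtain second-order bounds for experts with complexity
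$\ln(NT)$, and a master algorithm that extends them to linear optimization
with other notions of variance. Paying $\ln T$ in exchange for constant regret
against one favoured action goes back to \citet{EKMW08}; see also
\citet{SNL14}. Our spike prior uses that idea. The passage from a potential to
a regularizer by convex duality is familiar from approachability
\citep{ABH11}, and a related lifting is used by \citet{GKO26} to avoid
learning rates.

On the side of lower bounds, \citet{K13} describes the achievable regret
profiles for two experts at a given horizon, and \citet{NBCOR21} find the
optimal $\sqrt T$ quantile bounds. \citet{FRS15} study the achievability of
bounds that depend on the data and the comparator, whereas our variance also
depends on the learner. For the variance under the learner's own weights,
\citet{MZ21} show that second-order quantile bounds are impossible;
\citet{FHPQW26} and \citet{L26} obtain them after reweighting that variance.
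We know of no earlier lower bound for the cost of the learning rate in
\eqref{eq:ciprod}.

\paragraph{Outline}
Section~\ref{sec:alg} presents Component Squint, and Section~\ref{sec:priors}
evaluates its guarantee for three priors. Section~\ref{sec:frontier} contains
the characterization and its consequences. Section~\ref{sec:conclusion} lists
open problems. The longer proofs are in Appendix~\ref{app}.

\section{\emph{Component Squint}: a Learning Rate for Every Component}\label{sec:alg}

We start with the protocol. Component $k\in\{1,\dots,K\}$ has options
$i\in\{1,\dots,N_k\}$, and $N=\max_kN_k$. A concept $\vc=(c^1,\dots,c^K)$
selects one option per component, and $\C$ is any set of concepts. We discard
options that no concept uses and components that have only one option left.
The \emph{usage} of a distribution on $\C$ is its tuple of marginals
$\vv=(v^1,\dots,v^K)$. The usages form a polytope $\U$, and we identify each
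concept with the usage of its point mass.

In round $t$ the learner plays $\vu_t\in\U$, the environment chooses losses
$\ell_t^k\in[0,1]^{N_k}$, and the learner pays $\sum_ku_t^k\cdot\ell_t^k$.
Define
\[
r_t^{k,i}=u_t^k\cdot\ell_t^k-\ell_t^{k,i},\qquad
R_T^{k,i}=\sum_{t=1}^Tr_t^{k,i},\qquad
V_T^{k,i}=\sum_{t=1}^T(r_t^{k,i})^2 ,
\]
and write $r_t^k$, $R_T^k$, $V_T^k$ for the corresponding vectors over $i$.
The regret and variance compared to $\vv\in\U$ are
\[
R_T^\vv=\sum_k v^k\cdot R_T^k,\qquad
V_T^\vv=\sum_kV_T^{k,\vv},\qquad\text{where}\quad V_T^{k,\vv}=v^k\cdot V_T^k .
\]
For $K=1$ these are the quantities in \eqref{eq:squint}. If every component
has the two options $0$ and $1$, they are the quantities in
\eqref{eq:ciprod}, with coordinate losses
$\ell_t^{k,1}-\ell_t^{k,0}\in[-1,1]$ as in \citet{KE15}.

Each component gets a prior $\mu_k$ on pairs $(i,\eta)$ of an option and a
learning rate $\eta\in(0,\frac12]$. We require that every option has positive
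mass. For $x\in\reals^{N_k}$, a variance vector $V$, and a probability vector
$w$, put
\begin{equation}\label{eq:B}
\Phi_k(x,V)=\ex_{\mu_k(i,\eta)}\big[e^{\eta x^i-\eta^2V^i}\big],
\qquad
B_k(w,V)=\sup\{w\cdot x:\Phi_k(x,V)\le1\}.
\end{equation}
If component $k$ were on its own, Squint would keep
$\Phi_k(R_t^k,V_t^k)\le1$, and $B_k(w,V_t^k)$ would be the best bound on the
regret compared to $w$ that follows from this. But the $K$ weight vectors
proposed by separate copies of Squint need not form a usage.
\emph{Component Squint} instead plays the usage whose regret is closest to its
bound:
\begin{equation}\label{eq:alg}
\vu_{t+1}\in\argmax_{\vv\in\U}\Big\{R_t^\vv-\sum_{k=1}^KB_k(v^k,V_t^k)\Big\}.
\end{equation}
It turns out that nothing is lost by the coupling.

\begin{theorem}\label{thm:sum}
For any class $\C$, any priors and any losses, Component Squint ensures
\[
R_T^\vv~\le~\sum_{k=1}^KB_k(v^k,V_T^k)
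\qquad\text{for all $T\ge0$ and all $\vv\in\U$.}
\]
\end{theorem}

\begin{proof}
First fix $k$ and $V$ and drop them from the notation. As $s$ increases,
$\Phi(x-s\ones)$ decreases strictly from $\infty$ to $0$. Let $f(x)$ be the
value of $s$ where it equals $1$. The epigraph
$\{(x,s):\Phi(x-s\ones)\le1\}$ is convex, so $f$ is convex. By the implicit
function theorem $f$ is differentiable, and $\nabla f(x)$ is the probability
vector proportional to $\nabla\Phi(x-f(x)\ones)$. The convex conjugate of $f$
is
\[
f^*(w)=\sup\{w\cdot z+s(w\cdot\ones-1):\Phi(z)\le1,\ s\in\reals\}.
\]
This is $B(w)$ on the simplex and $+\infty$ elsewhere. It is finite on the
simplex, because $\{\Phi\le1\}$ is bounded above in each coordinate. In
particular $B$ is convex and lower semicontinuous, so the maximum in
\eqref{eq:alg} is attained. Call its value $M_t$.

We have $M_0\le0$, since $x=0$ is feasible in \eqref{eq:B}. It remains to show
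that $M_{t+1}\le M_t$. Let $\vu=\vu_{t+1}$. The polytope $\U$ contains a point
with all entries positive, which lies in the relative interior of the product
of simplices. The subdifferential sum rule \citep[Theorem~23.8]{R70} therefore
gives subgradients $x^k$ of $B_k(\cdot,V_t^k)$ at $u^k$ such that
\begin{equation}\label{eq:opt}
\sum_k(R_t^k-x^k)\cdot(v^k-u^k)\le0\qquad\text{for all $\vv\in\U$.}
\end{equation}
Adding a multiple of $\ones$ to $x^k$ preserves both properties, so we may
assume $\Phi_k(x^k,V_t^k)=1$, which means that $f$ vanishes at $x^k$. By
conjugacy, $u^k$ is then proportional to $\nabla_x\Phi_k(x^k,V_t^k)$, and
$B_k(u^k,V_t^k)=u^k\cdot x^k$. Hence \eqref{eq:opt} says that
\begin{equation}\label{eq:virtual}
R_t^\vv\le M_t+\sum_kv^k\cdot x^k\qquad\text{for all $\vv\in\U$.}
\end{equation}
Now use $e^{z-z^2}\le1+z$ for $z\ge-\frac12$ \citep[Lemma~2.4]{CBL06} and
$u^k\cdot r_{t+1}^k=0$ to get
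\[
\Phi_k(x^k+r_{t+1}^k,V_{t+1}^k)
\le\Phi_k(x^k,V_t^k)+\nabla_x\Phi_k(x^k,V_t^k)\cdot r_{t+1}^k=1 .
\]
So $v^k\cdot(x^k+r_{t+1}^k)\le B_k(v^k,V_{t+1}^k)$. Adding
$\sum_kv^k\cdot r^k_{t+1}$ to both sides of \eqref{eq:virtual} gives
$M_{t+1}\le M_t$.
\end{proof}

\paragraph{Discussion}
The proof shows that each component does play Squint weights, but for a
virtual regret vector $x^k$. The constraints move the virtual regrets and leave
the variances alone, which is why they cost nothing. Up to a term that does
not depend on $\vv$, the regret $R_t^\vv$ is minus the cumulative loss of
$\vv$. So \eqref{eq:alg} is Follow the Regularized Leader, with the regret
bound itself as the regularizer. It takes one convex program over $\U$ per
round, with an objective that is a sum over components. Component iProd takes
about $\log_2T$ projections onto $\U$.

\section{Three Priors on Options and Learning Rates}\label{sec:priors}

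By Theorem~\ref{thm:sum} we can design the prior one component at a time, so
in this section we drop the index $k$. Let $\pi$ be any distribution on the
options with full support. All bounds are expressed through
\[
F(a,V)=3\sqrt{aV}+2a .
\]
This function is increasing, concave and positively homogeneous. In particular
\begin{equation}\label{eq:pool}
\sum_kF(a_k,V_k)\le F\Big(\sum_ka_k,\sum_kV_k\Big).
\end{equation}

\subsection{Product Prior}
The simplest choice makes the option and the learning rate independent.

\begin{theorem}[Product Prior]\label{thm:product}
Let $\mu(i,2^{-j})=\frac{\pi(i)}{j(j+1)}$ for $j=1,2,\dots$. Then for all $w$
and $V$,
\[
B(w,V)\le F\Big(\KL(w\|\pi)+2\ln\big(2+\log_2(1+w\cdot V)\big),\ w\cdot V\Big).
\]
\end{theorem}

This gives \eqref{eq:intro.cs}, with no knowledge of the horizon. But each
component still pays an iterated logarithm. When the concepts are sparse, most
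components of the comparator take a \emph{default option} $o$, such as ``edge
not used''. We would like to make that option cheaper, even if the others
become more expensive. For the next two priors we fix a horizon $T\ge2$ and
the grid
\[
\grid=\{2^{-1},\dots,2^{-J}\},\qquad J=\lceil1+\log_2T\rceil ,
\]
and we write $\tilde\pi$ for $\pi$ conditioned on $i\ne o$.

\subsection{Geometric Prior}
Any prior on $\grid$ gives some rate mass at most $1/J$, so a cost of $\ln J$
may look unavoidable. However, if the regret is large enough for a rate $\eta$
to matter, then no smaller rate has lost any of its prior mass. What $\eta$
really pays for is its share of the \emph{remaining} mass. We can make this
share the same for all rates. Take $y\ge1$, let $z=y/(1+y)$, and set
\begin{equation}\label{eq:geometric}
\mu(o,2^{-j})=(1-z)z^{J-j},\qquad
\mu(i,2^{-j})=\frac{z^J\tilde\pi(i)}{J}\quad(i\ne o),\qquad j=1,\dots,J .
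\end{equation}

\begin{theorem}[Geometric Prior]\label{thm:geometric}
For the prior \eqref{eq:geometric}, all $w$, and all $V$ with entries in
$[0,T]$,
\[
B(w,V)\le F\Big(\KL(w\|\pi)+w^o\ln(1+y)+(1-w^o)\big(\ln J+J/y\big),\ w\cdot V\Big).
\]
\end{theorem}

Suppose that the comparator leaves the default with probability $d\ge1/J$.
Then $y=dJ$ brings the average cost down to the order $\ln(1+dJ)$. This is
where the second sum in \eqref{eq:frontier} comes from. The trade-off mirrors
the fact that Brownian motion stays inside a square-root boundary until time
$T$ with polynomially small probability \citep{B67}.

\subsection{Spike Prior}
When $d<1/J$, even a constant cost for the default is too much. We then put
almost all the mass on the default with a tiny learning rate:
\begin{equation}\label{eq:spike}
\mu\Big(o,\frac1{2KT}\Big)=1-\alpha,\qquad
\mu(i,\eta)=\frac{\alpha\,\tilde\pi(i)}J\quad(i\ne o,\ \eta\in\grid),\qquad
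\alpha=\frac1{8K^2T}.
\end{equation}

\begin{theorem}[Spike Prior]\label{thm:spike}
For the prior \eqref{eq:spike}, all $w$, and all $V$ with entries in $[0,T]$,
\[
B(w,V)\le F\Big(\KL(w\|\pi)+w^o/K+(1-w^o)\ln(8K^2TJ),\ w\cdot V\Big).
\]
If $w^o=1$, then moreover $B(w,V)\le1/K$.
\end{theorem}

\section{The Achievable Second-order Bounds}\label{sec:frontier}

We call a function $A:\C\to[1,\infty)$ \emph{achievable} at horizon $T$ if
some learner ensures
\[
R_T^\vc\le\sqrt{A(\vc)V_T^\vc}+A(\vc)
\qquad\text{for all $\vc\in\C$ and all loss sequences.}
\]
With $G(w)=1-\|w\|_2^2$ as before, define for $\vv\in\U$
\[
H(\vv)=\sum_{k=1}^KH(v^k),\qquad
\Omega_T(\vv)=\sum_{k=1}^K\ln\big(1+G(v^k)\ln T\big).
\]

\begin{theorem}[Characterization]\label{thm:main}
There is a universal constant $C$ for which the following holds. Let $\C$ be
any class, let $A:\C\to[1,\infty)$, and let
\begin{equation}\label{eq:horizon}
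T\ge\max\big\{2^{16},\,(K\ln(eKN))^2\big\}.
\end{equation}
\begin{enumerate}
\item[(i)] If $A$ is achievable, then
$H(\vv)+\Omega_T(\vv)\le C\,\ex_p[A(\vc)]$ for every distribution $p$ on
$\C$, where $\vv$ is the usage of $p$.
\item[(ii)] If $H(\vv)+\Omega_T(\vv)\le\ex_p[A(\vc)]$ for every such $p$, then
$630A$ is achievable. More strongly, there are numbers $a_k(i)\ge0$ and priors
for which Component Squint ensures, for all $\vc\in\C$,
\[
R_T^\vc\le\sum_{k=1}^KF\big(a_k(c^k),V_T^{k,\vc}\big)
\qquad\text{and}\qquad
\sum_{k=1}^Ka_k(c^k)\le70A(\vc).
\]
\end{enumerate}
\end{theorem}

Taken together, the two parts say that any achievable bound in terms of the
total variance can be upgraded, at the cost of a constant factor, to a bound
that is tuned separately in each component.

\paragraph{Outlook}
Part~(ii) rests on a quantile bound, which we state in
Section~\ref{sec:upper}. Part~(i) combines two adversaries, one for each sum
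in \eqref{eq:frontier}, which we describe in Section~\ref{sec:lower}.
Section~\ref{sec:examples} derives Table~\ref{tab}.

\subsection{Upper Bound}\label{sec:upper}
The function $\Omega_T$ is concave. If $A$ lies above it on average, then $A$
lies above one of its tangent planes. A tangent plane is a sum over
components, and we match each term by a geometric or a spike prior.

\begin{theorem}\label{thm:upper}
Let $T\ge\max\{2^{16},K^2\}$ and let $\pi^1,\dots,\pi^K$ be distributions on
options with full support. Suppose that $A:\C\to\reals$ satisfies
$\Omega_T(\vv)\le\ex_p[A(\vc)]$ for every distribution $p$ with usage $\vv$.
Then there are vectors $b_k\ge0$ with $\sum_kb_k(c^k)\le68A(\vc)+1$ for all
$\vc\in\C$, and priors for which Component Squint ensures
\[
R_T^\vv\le\sum_{k=1}^KF\big(\KL(v^k\|\pi^k)+v^k\cdot b_k,\ V_T^{k,\vv}\big)
\qquad\text{for all $\vv\in\U$.}
\]
\end{theorem}

Taking $A$ constant and using \eqref{eq:pool}, we obtain the replacement for
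\eqref{eq:ciprod}:
\[
R_T^\vv\le F\Big(\KL(\vv\|\vpi)+68\max_{\vu\in\U}\Omega_T(\vu)+1,\ V_T^\vv\Big)
\qquad\text{for all $\vv\in\U$.}
\]

\subsection{Lower Bounds}\label{sec:lower}
One might hope to move the cost of the learning rate out of the square root
and into the additive term. To rule this out, we only assume that the learner
ensures
\begin{equation}\label{eq:weak}
R_T^\vc\le\sqrt{A(\vc)V_T^\vc}+T^{1/8}A(\vc)
\qquad\text{for all $\vc\in\C$ and all loss sequences.}
\end{equation}
In both lemmas $A\ge1$, and $p$ is any distribution on $\C$, with usage $\vv$.

\begin{lemma}\label{lem:entropy}
If \eqref{eq:horizon} and \eqref{eq:weak} hold, then
$H(\vv)\le401\,\ex_p[A(\vc)]$.
\end{lemma}

\begin{lemma}\label{lem:rate}
If $T\ge2^{16}$ and \eqref{eq:weak} holds, then
$\Omega_T(\vv)\le C'\,\ex_p[A(\vc)]$ for a universal constant $C'$.
\end{lemma}

The difficulty is that the learner controls the variance, and may inflate it
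on purpose. Both adversaries therefore have a target usage in mind, and add a
drift to the losses that charges the learner for any deviation that would
raise the variance. In Lemma~\ref{lem:entropy} the target follows a martingale
of posteriors, a device from repeated games with incomplete information
\citep{AM95}.

In Lemma~\ref{lem:rate} the target moves between one cheap concept $\vo$ and
$\vv$. Its position is set by a multiplicative random walk, which acts as a
learning rate and drifts down through order $\ln T$ scales. Component $k$ can
reveal information at a speed limited by the probability $d_k$ that it differs
from $\vo$. The adversary runs this component at speed $\min\{d_k,x\}$, and
raises the cap $x$ whenever the walk is high compared to the variance
accumulated so far. Integrating over the cap produces the logarithm in
$\Omega_T$.

\subsection{Consequences}\label{sec:examples}

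\begin{corollary}\label{cor}
Assume \eqref{eq:horizon}, and let $A^*$ be the infimum of the achievable
constants. Then $A^*$ is of order $\max_{\vv\in\U}\{H(\vv)+\Omega_T(\vv)\}$.
In particular:
\begin{enumerate}
\item[(a)] For $N$ experts, $A^*$ is of order $\ln N+\ln\ln T$.
\item[(b)] Suppose that all concepts in $\C\subseteq\{0,1\}^K$ have
$m\le K/2$ ones, and that the convex hull of $\C$ contains
$\frac mK\ones$. Then $A^*$ is of order $K\ln(1+\frac mK\ln T)$.
\item[(c)] For any $\C\subseteq\{0,1\}^K$ without constant coordinates, $A^*$
is of order $K\ln\ln T$ once $\ln T\ge4K^2$. For $\C=\{0,1\}^K$ this extra
condition on $T$ is not needed.
\end{enumerate}
All implied constants are universal.
\end{corollary}

Subsets of a given size, spanning trees of the complete graph and permutation
matrices fall under (b), by symmetry. For them $A^*$ is of order $m\ln T$ as
long as $T\le e^{K/m}$.

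\paragraph{Discussion}
The sparse regime has a simple explicit guarantee. For any
$\C\subseteq\{0,1\}^K$, use the spike prior with default $0$ and uniform $\pi$
in every coordinate. Write $u_t^k$ for the weight on option $1$ and $\ell_t^k$
for the coordinate loss. With $\Lambda=\ln(16K^2TJ)$,
Theorems~\ref{thm:sum} and~\ref{thm:spike} give
\begin{equation}\label{eq:sparse}
R_T^\vc\le1+\sum_{k:\,c^k=1}F\Big(\Lambda,\ \sum_{t=1}^T(1-u_t^k)^2(\ell_t^k)^2\Big).
\end{equation}
Only the coordinates of the comparator appear, and each stops contributing as
soon as the learner has adopted it.

For example, let the losses be i.i.d., let $\C$ be the spanning trees of a
graph, and let $\vc$ be the unique best tree in expectation. For an edge $k$
of $\vc$, let $\Delta_k$ be the expected excess loss of the best tree that
avoids $k$, and put $n_k=\ex\sum_t(1-u_t^k)$. The edges that another tree
drops from $\vc$ can be paired with those it adds, so that each single swap
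turns $\vc$ into a tree \citep{B69}. Hence
$\ex R_T^\vc\ge\sum_k\Delta_kn_k$, with the sum over the edges of $\vc$. On
the other hand, \eqref{eq:sparse} gives
$\ex R_T^\vc\le1+\sum_kF(\Lambda,n_k)$. Subtracting the first inequality from
twice the second and maximizing over $n_k$ yields
\[
\ex R_T^\vc\le2+\Lambda\sum_{k:\,c^k=1}\Big(\frac9{\Delta_k}+4\Big).
\]
Each edge of the best tree is charged for its own gap.

\section{Conclusion and Future Work}\label{sec:conclusion}

We have characterized the second-order bounds that can be achieved against the
concepts of an arbitrary class. Squint is optimal for experts. Component iProd
is optimal in the limit of long horizons, but not for sparse classes at
moderate horizons. Component Squint attains every achievable bound up to a
constant factor, and it does so with a separate learning rate for each
component.

Three questions remain. First, our upper bounds hold for all usages, but the
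characterization concerns their values at concepts. It does not determine how
much smaller the complexity can be in the interior of $\U$. Second,
Lemma~\ref{lem:rate} needs no relation between $T$ and $K$, but the rest of
Theorem~\ref{thm:main} does, and we do not know the answer when $T$ is much
smaller than $K$. Third, we have made no attempt to optimize the constants,
which are large in the lower bounds.

\begin{thebibliography}{99}
\bibitem[Abernethy et~al.(2011)]{ABH11}
J.~Abernethy, P.~L. Bartlett and E.~Hazan. Blackwell approachability and
no-regret learning are equivalent. In \emph{COLT}, 2011.

\bibitem[Aumann and Maschler(1995)]{AM95}
R.~J. Aumann and M.~Maschler. \emph{Repeated Games with Incomplete
Information}. MIT Press, 1995.

\bibitem[Breiman(1967)]{B67}
L.~Breiman. First exit times from a square root boundary. In \emph{Fifth
Berkeley Symposium on Mathematical Statistics and Probability}, 1967.

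\bibitem[Brualdi(1969)]{B69}
R.~A. Brualdi. Comments on bases in dependence structures. \emph{Bulletin of
the Australian Mathematical Society}, 1, 1969.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{CBL06}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}.
Cambridge University Press, 2006.

\bibitem[Cesa-Bianchi et~al.(2007)]{CMS07}
N.~Cesa-Bianchi, Y.~Mansour and G.~Stoltz. Improved second-order bounds for
prediction with expert advice. \emph{Machine Learning}, 66, 2007.

\bibitem[Chaudhuri et~al.(2009)]{CFH09}
K.~Chaudhuri, Y.~Freund and D.~Hsu. A parameter-free hedging algorithm. In
\emph{NIPS}, 2009.

\bibitem[Chen et~al.(2021)]{CLW21}
L.~Chen, H.~Luo and C.-Y. Wei. Impossible tuning made possible: a new expert
algorithm and its applications. In \emph{COLT}, 2021.

\bibitem[Cutkosky and Orabona(2018)]{CO18}
A.~Cutkosky and F.~Orabona. Black-box reductions for parameter-free online
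learning in Banach spaces. In \emph{COLT}, 2018.

\bibitem[Van Erven et~al.(2021)]{EKH21}
T.~van Erven, W.~M. Koolen and D.~van der Hoeven. MetaGrad: adaptation using
multiple learning rates in online learning. \emph{JMLR}, 22, 2021.

\bibitem[Even-Dar et~al.(2008)]{EKMW08}
E.~Even-Dar, M.~Kearns, Y.~Mansour and J.~Wortman. Regret to the best vs.\
regret to the average. \emph{Machine Learning}, 72, 2008.

\bibitem[Foster et~al.(2015)]{FRS15}
D.~J. Foster, A.~Rakhlin and K.~Sridharan. Adaptive online learning. In
\emph{NIPS}, 2015.

\bibitem[Freund and Schapire(1997)]{FS97}
Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line
learning and an application to boosting. \emph{JCSS}, 55, 1997.

\bibitem[Freund et~al.(2026)]{FHPQW26}
Y.~Freund, N.~J.~A. Harvey, V.~S. Portella, Y.~Qi and Y.-X. Wang. A second
order regret bound for NormalHedge. arXiv:2602.08151, 2026.

\bibitem[Gaillard et~al.(2014)]{GSE14}
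P.~Gaillard, G.~Stoltz and T.~van Erven. A second-order bound with excess
losses. In \emph{COLT}, 2014.

\bibitem[Grand-Cl\'ement et~al.(2026)]{GKO26}
J.~Grand-Cl\'ement, J.~Kwon and F.~Orabona. Conic-lifting for
learning-rate-free convex optimization. arXiv:2610.39531, 2026.

\bibitem[Koolen(2013)]{K13}
W.~M. Koolen. The Pareto regret frontier. In \emph{NIPS}, 2013.

\bibitem[Koolen and Van Erven(2015)]{KE15}
W.~M. Koolen and T.~van Erven. Second-order quantile methods for experts and
combinatorial games. In \emph{COLT}, 2015. arXiv:1502.08009.

\bibitem[Koolen et~al.(2010)]{KWK10}
W.~M. Koolen, M.~K. Warmuth and J.~Kivinen. Hedging structured concepts. In
\emph{COLT}, 2010.

\bibitem[Koolen et~al.(2016)]{KGE16}
W.~M. Koolen, P.~Gr\"unwald and T.~van Erven. Combining adversarial guarantees
and stochastic fast rates in online learning. In \emph{NIPS}, 2016.

\bibitem[Luo(2026)]{L26}
H.~Luo. A short note on a variant of the Squint algorithm. arXiv:2603.03409,
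2026.

\bibitem[Marinov and Zimmert(2021)]{MZ21}
T.~V. Marinov and J.~Zimmert. The Pareto frontier of model selection for
general contextual bandits. In \emph{NeurIPS}, 2021.

\bibitem[Negrea et~al.(2021)]{NBCOR21}
J.~Negrea, B.~Bilodeau, N.~Campolongo, F.~Orabona and D.~M. Roy. Minimax
optimal quantile and semi-adversarial regret via root-logarithmic
regularizers. In \emph{NeurIPS}, 2021.

\bibitem[Rockafellar(1970)]{R70}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Sani et~al.(2014)]{SNL14}
A.~Sani, G.~Neu and A.~Lazaric. Exploiting easy data in online optimization.
In \emph{NIPS}, 2014.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

We write $L=\ln T$, and begin with three elementary facts.

\emph{Tuning.} For scalars $a>0$ and $V\ge0$, let $\eta$ be the largest of
$\frac12,\frac14,\dots$ with $\eta^2V\le a$. Then $\eta V\le\sqrt{aV}$, and
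either $\eta=\frac12$ or $4\eta^2V>a$. Hence
\begin{equation}\label{eq:tune}
\eta V+a/\eta\le F(a,V).
\end{equation}
If $V\le T$ and $a\ge1/T$, then this $\eta$ lies in $\grid$.

\emph{Change of measure.} Suppose that $\mu(i,\eta)\ge\gamma\,\pi(i)$ for all
$i$, and that $\Phi(x,V)\le1$. By Jensen's inequality,
$1\ge\gamma\exp(\eta\,w\cdot x-\eta^2w\cdot V-\KL(w\|\pi))$ for every
probability vector $w$. That is,
\begin{equation}\label{eq:dv}
w\cdot x\le\eta\,w\cdot V+\frac{\KL(w\|\pi)-\ln\gamma}\eta .
\end{equation}

\emph{A numerical inequality.} The function $\rho-1-\frac34\ln\rho$ decreases
on $(0,\frac12]$ and is positive at $\frac12$, so
\begin{equation}\label{eq:num}
\rho-1-\ln\rho\ge\tfrac14\ln(1/\rho)\qquad\text{for $0<\rho\le\tfrac12$.}
\end{equation}

\subsection{Theorem~\ref{thm:product}}
\begin{proof}
Let $a\ge1$ be the first argument of $F$ in the statement, and let
$\eta=2^{-j}$ be tuned for $a$ and $w\cdot V$. If $j\ge2$, then
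$4^{1-j}\,w\cdot V>1$. So in all cases $j\le1+\log_2(1+w\cdot V)$, and
therefore $\KL(w\|\pi)+\ln(j(j+1))\le a$. Combine \eqref{eq:dv} and
\eqref{eq:tune}.
\end{proof}

\subsection{Theorems~\ref{thm:geometric} and~\ref{thm:spike}}
\begin{proof}
Let $\Phi(x,V)\le1$. For each prior we find $a_0$ and $a_1$ such that
\begin{equation}\label{eq:two}
x^o\le F(a_0,V^o)
\qquad\text{and}\qquad
\tilde w\cdot x\le F\big(\KL(\tilde w\|\tilde\pi)+a_1,\ \tilde w\cdot V\big)
\end{equation}
for every distribution $\tilde w$ on the options other than $o$. This
suffices. Given $w$, let $\tilde w$ be $w$ conditioned on $i\ne o$, and average
the two inequalities with weights $w^o$ and $1-w^o$. The chain rule gives
$(1-w^o)\KL(\tilde w\|\tilde\pi)\le\KL(w\|\pi)$, so by concavity of $F$,
\[
w\cdot x\le F\big(\KL(w\|\pi)+w^oa_0+(1-w^o)a_1,\ w\cdot V\big).
\]

For the geometric prior, we claim that $x^o\le\eta V^o+\ln(1+y)/\eta$ for each
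$\eta=2^{-j}\in\grid$. We may assume that $x^o\ge\eta V^o$. Then
$e^{\eta'x^o-\eta'^2V^o}\ge1$ for all $\eta'<\eta$, and the pairs $(o,\eta')$
with $\eta'<\eta$ have total mass $1-z^{J-j}$. So $\Phi(x,V)\le1$ implies
\[
(1-z)z^{J-j}e^{\eta x^o-\eta^2V^o}\le z^{J-j}.
\]
This proves the claim, because $1/(1-z)=1+y$. By \eqref{eq:tune} we can take
$a_0=\ln(1+y)$. For the other options, apply \eqref{eq:dv} with $\tilde\pi$
and $\gamma=z^J/J$. Since $-\ln z\le1/y$, we can take $a_1=\ln J+J/y$.

For the spike prior, put $\eta_0=1/(2KT)$. Then
\[
x^o\le\eta_0T-\frac{\ln(1-\alpha)}{\eta_0}\le\frac1{2K}+4\alpha KT=\frac1K .
\]
This proves the last statement of Theorem~\ref{thm:spike} and allows
$a_0=1/K$. Applying \eqref{eq:dv} with $\gamma=\alpha/J$, and then
\eqref{eq:tune}, gives $a_1=\ln(8K^2TJ)$.
\end{proof}

\subsection{Theorem~\ref{thm:upper}}
\begin{proof}
The assumption on $T$ gives $L\ge11$, $J\le2L$ and $\ln(8K^2TJ)\le3L$.

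Choose a distribution $p$ on $\C$ that maximizes
$\Omega_T(\vv)-\ex_p[A(\vc)]$, where $\vv$ is its usage. The maximum is at
most $0$. Put $y_k=L\,G(v^k)$. The tangent plane at $v^k$ of
$w\mapsto\ln(1+L\,G(w))$, evaluated at the point mass on option $i$, is
\[
t_k(i)=\ln(1+y_k)+\frac{2L}{1+y_k}\big(\|v^k\|_2^2-v^{k,i}\big).
\]
Moving $p$ towards the point mass on $\vc$ cannot increase the objective to
first order. Therefore
\[
\sum_kt_k(c^k)-A(\vc)\le\Omega_T(\vv)-\ex_p[A]\le0
\qquad\text{for all $\vc\in\C$.}
\]
Set $b_k(i)=68\,t_k(i)+1/K$. By Theorems~\ref{thm:sum}, \ref{thm:geometric}
and~\ref{thm:spike}, it remains to find for each component a default $o$ and a
prior whose constants in \eqref{eq:two} satisfy $a_0\le b_k(o)$ and
$a_1\le b_k(i)$ for $i\ne o$.

Fix a component and drop the index $k$. Let $o$ be a most likely option under
$v$, and put $\theta=1-v^o$. Then $\theta\le G(v)\le2\theta$. For every $i$ we
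have $\|v\|_2^2-v^i\ge\theta-G(v)\ge-G(v)/2$, and hence
\begin{equation}\label{eq:t.all}
t(i)\ge\ln(1+y)-\frac y{1+y}\ge0 .
\end{equation}
If $\theta\le\frac14$ and $i\ne o$, then
$\|v\|_2^2-v^i\ge\frac9{16}-\frac14$, and hence
\begin{equation}\label{eq:t.other}
t(i)\ge\ln(1+y)+\frac{5L}{8(1+y)} .
\end{equation}

Suppose first that $y\le1$, and use the spike prior. Then $a_0=1/K\le b(o)$.
Also $\theta\le1/L<\frac14$, so \eqref{eq:t.other} gives
$a_1\le3L\le10\,t(i)$ for $i\ne o$.

Suppose next that $y>1$, and use the geometric prior with parameter $y$. By
\eqref{eq:t.all} and \eqref{eq:num} with $\rho=1/(1+y)$, we have
$t(i)\ge\frac14\ln(1+y)$ for all $i$. So $a_0\le4\,t(o)$. Moreover
\[
a_1=\ln y+\ln(J/y)+J/y\le\ln(1+y)+4L/y .
\]
If $\theta\le\frac14$, then \eqref{eq:t.other} and $1+y\le2y$ give
$a_1\le13\,t(i)$. If $\theta>\frac14$, then $y>L/4$. In that case $4L/y<16$
and $\ln(1+y)>1$, so $a_1\le17\ln(1+y)\le68\,t(i)$.
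\end{proof}

\subsection{Lemma~\ref{lem:entropy}}
In this proof and the next, $\bar A=\ex_p[A(\vc)]$ and $D=T^{1/8}\ge4$. Rounds
with zero losses change neither regrets nor variances, so \eqref{eq:weak} also
holds with $R_t$ and $V_t$ for every $t\le T$. In each round the adversary
sees the learner's move and then draws a fresh uniform sign
$\sigma\in\{-1,+1\}$. We write $\ex_\sigma$ for the expectation over that
sign.

\begin{proof}
Let $\delta=1/D$. The adversary maintains a martingale of distributions $p_t$
on $\C$, starting from $p_0=p$. Write $\vv_t$ for the usage of $p_t$, let
$H_t=H(\vv_t)$, and define
\[
Z_t=\delta R_t^{\vv_t}-\delta^2V_t^{\vv_t}+H_t/64 .
\]
By \eqref{eq:weak}, $\delta R_t^\vc-\delta^2V_t^\vc\le\frac54A(\vc)$ for all
$\vc$. Since $\ex[p_t]=p$, this gives
\begin{equation}\label{eq:ent.upper}
\ex Z_t\le\tfrac54\bar A+\ex H_t/64 .
\end{equation}

\emph{The adversary.} Let $\theta=\max_k(1-\max_iv_t^{k,i})$, attained in
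component $k^*$. Choose a set $E$ of options of $k^*$ whose probability $\beta$
under $v_t^{k^*}$ satisfies $\beta(1-\beta)\ge\theta/4$. Such a set exists,
because for a uniformly random set the mean of $\beta(1-\beta)$ is
$G(v_t^{k^*})/4\ge\theta/4$. Given the learner's move $\vu$, define
\[
\chi(\vc)=\mathbf 1\{c^{k^*}\in E\}-\beta,\qquad
n^{k,i}=\ex_{p_t}[\chi\mid c^k=i],\qquad
m_k=u^k\cdot n^k ,
\]
with $n^{k,i}=0$ if the condition has probability zero. All these numbers lie
in $[-1,1]$, and $v_t^k\cdot n^k=0$. The adversary sets
\[
p_{t+1}(\vc)=p_t(\vc)\big(1+\delta\sigma\chi(\vc)\big),\qquad
\ell^{k,i}=\tfrac12+\tfrac1{16}(m_k-\sigma)\,n^{k,i}.
\]

\emph{One round.} We have $v_{t+1}^{k,i}=v_t^{k,i}(1+\delta\sigma n^{k,i})$
and $r^{k,i}=\frac1{16}(m_k-\sigma)(m_k-n^{k,i})$. Put
$I=\sum_{k,i}v_t^{k,i}(n^{k,i})^2$. Component $k^*$ alone contributes
$\beta(1-\beta)$, so $I\ge\theta/4$. Direct calculation gives
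\[
\ex_\sigma\sum_{k,i}v_{t+1}^{k,i}r^{k,i}=\frac{\|m\|^2+\delta I}{16},\qquad
\sum_{k,i}v_{t+1}^{k,i}(r^{k,i})^2\le\frac{\|m\|^2+I}{32},\qquad
\ex_\sigma H_{t+1}\ge H_t-\delta^2I .
\]
The second relation uses $v_{t+1}^{k,i}\le2v_t^{k,i}$ and $|m_k-\sigma|\le2$.
The third uses $(1+x)\ln(1+x)+(1-x)\ln(1-x)\le2x^2$. Reweighting the past
regrets and variances from $\vv_t$ to $\vv_{t+1}$ has mean zero. Hence
\[
\ex_\sigma Z_{t+1}-Z_t\ge\delta^2I/64\ge\delta^2\theta/256 .
\]
By Fano's inequality each component has entropy at most
$\theta\ln(eN/\theta)$. With \eqref{eq:horizon} this gives
\[
H_t\le K\theta\ln(eKN)+K\theta\ln\frac1{K\theta}\le\theta\sqrt T+1 .
\]
Since $\delta^2/\sqrt T\ge1/T$, we conclude that
\begin{equation}\label{eq:ent.drift}
\ex_\sigma Z_{t+1}-Z_t\ge\frac{\max\{H_t-1,0\}}{256\,T}.
\end{equation}

\emph{Conclusion.} By \eqref{eq:ent.drift}, $\ex Z_t\ge Z_0=H_0/64$. So
\eqref{eq:ent.upper} gives $\ex H_t\ge H_0-80\bar A$ for all $t\le T$. Also
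$\ex H_T\le H_0$, by concavity. Summing \eqref{eq:ent.drift} and using
\eqref{eq:ent.upper} once more,
\[
\frac{H_0-80\bar A-1}{256}\le\ex Z_T-Z_0\le\tfrac54\bar A .
\]
Therefore $H_0\le400\bar A+1\le401\bar A$.
\end{proof}

\subsection{Lemma~\ref{lem:rate}}
\begin{proof}
\emph{Two comparators.} Choose a concept $\vo$ with $A(\vo)\le\bar A$. Apply
\eqref{eq:weak} to $\vo$, and also average it under $p$ using Cauchy--Schwarz.
For all $t\le T$ this gives
\begin{equation}\label{eq:pair}
R_t^\vo\le\sqrt{\bar AV_t^\vo}+D\bar A,\qquad
R_t^\vv\le\sqrt{\bar AV_t^\vv}+D\bar A .
\end{equation}
Let $d_k=1-v^{k,o^k}$. Since $G(v^k)\le2d_k$, we have
$\Omega_T(\vv)\le2\sum_k\ln(1+d_kL)$. We will bound the last sum, and we may
assume that $d\ne0$.

In component $k$, the adversary gives all options other than $o^k$ a common
loss, which exceeds the loss of $o^k$ by some $g_k\in[-1,1]$. Let
$w_k=1-u^{k,o^k}$ be the learner's weight on those options. The increments in
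one round are then
\begin{equation}\label{eq:incr}
\Delta R^\vo=w\cdot g,\quad
\Delta R^\vv=(w-d)\cdot g,\quad
\Delta V^\vo=\sum_kw_k^2g_k^2,\quad
\Delta V^\vv\le\Delta V^\vo+\sum_kd_kg_k^2 .
\end{equation}

\emph{The potential.} Put
\[
\lambda=T^{-1/4}\le\tfrac1{16},\qquad\xi=\tfrac1{96},\qquad
\kappa=\tfrac1{768},\qquad h(x)=\sum_k\min\{d_k,x\}.
\]
The integral of $h(x)/x^2$ diverges at $0$, so there is a $\tau\in(0,1)$ with
\begin{equation}\label{eq:tau}
\kappa\int_\tau^1\frac{h(x)}{x^2}\,dx=2\bar A .
\end{equation}
Let $\Gamma$ be the continuously differentiable function on $[0,\infty)$ with
$\Gamma(0)=\Gamma'(0)=0$ whose second derivative is $\kappa h(x)/x^2$ on
$(\tau,1)$ and zero elsewhere. Then $\Gamma'$ vanishes on $[0,\tau]$,
increases to $2\bar A$ on $[\tau,1]$, and stays there. In particular
\begin{equation}\label{eq:Gamma}
2\bar A(x-1)\le\Gamma(x)\le2\bar Ax .
\end{equation}

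The adversary maintains the martingale $P_0=1/D$,
$P_{t+1}=P_t(1+\lambda\sigma)$. Note that $P_0=D\lambda\ge4\lambda$. It stops
at the first time $S$ at which $P_S<2\lambda$ or $S=T$. Thus $P_t\ge\lambda$
for all $t\le S$. Define
\[
q_t=P_t\sqrt{V_t^\vo/\bar A+(32D)^2},\qquad
Y_t=(P_t-\lambda)R_t^\vo+\lambda R_t^\vv,\qquad
Z_t=Y_t-\lambda^2V_t^\vv-\Gamma(q_t).
\]
By \eqref{eq:pair}, we have $(P_t-\lambda)R_t^\vo\le2\bar Aq_t$ and
$\lambda R_t^\vv-\lambda^2V_t^\vv\le\bar A/4+\lambda D\bar A\le\bar A$.
Together with \eqref{eq:Gamma} and $q_0=32$, this gives
\begin{equation}\label{eq:Z.range}
Z_0\ge-64\bar A,\qquad Z_S\le3\bar A .
\end{equation}

\emph{The adversary.} Consider a time $t<S$. Drop the subscript $t$, and mark
values at time $t+1$ by a prime. Given the learner's weights $w$, put
\[
s=\lambda/P,\qquad e=w-sd,\qquad x=\max\{q,\tau\},\qquad
n_k=\min\{1,x/d_k\},
\]
with $n_k=1$ if $d_k=0$. So $sd$ is the target and $e\in[-1,1]^K$ is the
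deviation from it. Also $d_kn_k=\min\{d_k,x\}$, so that $d\cdot n=h(x)$. The
adversary plays
\[
g=\xi(\sigma-\lambda)\,n+e/2 .
\]
This is allowed, since $|g_k|\le2\xi n_k+|e_k|/2\le1$. We claim that
\begin{equation}\label{eq:drift}
\ex_\sigma Z'-Z\ge\lambda^2h(\tau)/384 ,
\end{equation}
and we verify this one term of $Z$ at a time.

\emph{The regret term.} By \eqref{eq:incr} and $Pw-\lambda d=Pe$,
\[
Y'-Y=\lambda\sigma PR^\vo+P\,e\cdot g+\lambda\sigma P\,w\cdot g .
\]
The three terms have means $0$, $\frac P2\|e\|^2-\lambda\xi P\,e\cdot n$ and
$\lambda\xi P\,w\cdot n$. Since $P(w-e)=\lambda d$, we get
\begin{equation}\label{eq:s1}
\ex_\sigma Y'-Y=\tfrac P2\|e\|^2+\xi\lambda^2h(x).
\end{equation}

\emph{The variance term.} From $w_k\le\min\{1,\,sd_k+|e_k|\}$ we get
$w_k|g_k|\le2\xi s\min\{d_k,x\}+|e_k|$. Hence
\begin{equation}\label{eq:dV}
\Delta V^\vo\le8\xi^2s^2\min\{x,1\}\,h(x)+2\|e\|^2 .
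\end{equation}
Also $\sum_kd_kg_k^2\le8\xi^2h(x)+\frac12\|e\|^2$. Since $s\le1$ and
$\frac52\lambda^2\le\frac54\lambda P\le P/4$, it follows from \eqref{eq:incr}
that
\begin{equation}\label{eq:s2}
\lambda^2\Delta V^\vv\le16\xi^2\lambda^2h(x)+\tfrac P4\|e\|^2 .
\end{equation}

\emph{The term $\Gamma$.} We first update $P$ and then $V^\vo$. The first
update moves $q$ to $\tilde q=q(1+\lambda\sigma)\ge q/2$. The function
$h(y)/y^2$ is non-increasing, so $\Gamma''\le4\kappa h(q/2)/q^2$ almost
everywhere on $[q/2,\infty)$. As $h(q/2)\le h(x)$, Taylor's theorem gives
\begin{equation}\label{eq:s3}
\ex_\sigma\Gamma(\tilde q)-\Gamma(q)\le2\kappa\lambda^2h(x).
\end{equation}
The second update moves $\tilde q$ up to $q'$, with
$q'^2-\tilde q^2=P'^2\Delta V^\vo/\bar A\le2P^2\Delta V^\vo/\bar A$. For
$y\ge\tilde q$, either $y<\tau$ and $\Gamma'(y)=0$, or
$y\ge\max\{\tau,q/2\}\ge x/2$. In both cases $\Gamma'(y)\le4\bar Ay/x$.
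Integrate this from $\tilde q$ to $q'$, and use \eqref{eq:dV}, $Ps=\lambda$
and $P/x\le P/q\le1/32$. The result is
\begin{equation}\label{eq:s4}
\Gamma(q')-\Gamma(\tilde q)\le\frac{4P^2\Delta V^\vo}{x}
\le32\xi^2\lambda^2h(x)+\tfrac P4\|e\|^2 .
\end{equation}

Subtract \eqref{eq:s2}, \eqref{eq:s3} and \eqref{eq:s4} from \eqref{eq:s1}.
The terms in $\|e\|^2$ cancel, and what remains is
$(\xi-48\xi^2-2\kappa)\lambda^2h(x)=\lambda^2h(x)/384$. Since $x\ge\tau$, this
proves \eqref{eq:drift}.

\emph{The duration.} We next show that
\begin{equation}\label{eq:duration}
\lambda^2\,\ex S\ge L/128 .
\end{equation}
If $\Pr(S=T)\ge\frac12$, then $\lambda^2\ex S\ge\sqrt T/2$, which is enough.
Otherwise let $\rho=P_S/P_0$. Both $P_t$ and
$\ln P_t-\frac t2\ln(1-\lambda^2)$ are martingales, and
$-\frac12\ln(1-\lambda^2)\le\lambda^2$. By optional stopping,
\[
\lambda^2\,\ex S\ge\ex[-\ln\rho]=\ex[\rho-1-\ln\rho].
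\]
The last integrand is non-negative. On the event $S<T$ we have
$\rho<2/D\le\frac12$, so by \eqref{eq:num} it is at least
$\frac14\ln(D/2)\ge L/64$. This event has probability at least $\frac12$,
which proves \eqref{eq:duration}.

\emph{Conclusion.} Sum \eqref{eq:drift} up to time $S$ and compare with
\eqref{eq:Z.range}. By \eqref{eq:duration},
\begin{equation}\label{eq:htau}
L\,h(\tau)\le128\cdot384\cdot67\,\bar A .
\end{equation}
It remains to combine this with \eqref{eq:tau}. Put
$I_k=\int_\tau^1\min\{d_k,x\}\,x^{-2}\,dx$. We have
\begin{align*}
1+d_kL&\le(1+d_k/\tau)\big(1+L\min\{d_k,\tau\}\big),\\
\ln(1+d_k/\tau)&=\int_\tau^\infty\frac{d_k}{x(x+d_k)}\,dx
 \le\int_\tau^\infty\frac{\min\{d_k,x\}}{x^2}\,dx=I_k+d_k,\\
d_k&=d_k(1-\tau)+d_k\tau\le I_k+\min\{d_k,\tau\},
\end{align*}
where the last line uses $\min\{d_k,x\}\ge d_kx$ for $x\le1$. Together these
give $\ln(1+d_kL)\le2I_k+(L+1)\min\{d_k,\tau\}$. Summing over $k$,
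\[
\sum_k\ln(1+d_kL)\le2\int_\tau^1\frac{h(x)}{x^2}\,dx+2L\,h(\tau).
\]
By \eqref{eq:tau} and \eqref{eq:htau}, the right-hand side is at most a
universal constant times $\bar A$.
\end{proof}

\subsection{Theorem~\ref{thm:main}}
\begin{proof}
Part (i) is the sum of Lemmas~\ref{lem:entropy} and~\ref{lem:rate}.

For part (ii), choose $p$ to maximize $H(\vv)-\ex_p[A(\vc)]$, and let $\vpi$
be its usage. The maximum is at most $0$. Every option has positive
probability under $\vpi$. Indeed, otherwise moving mass $\epsilon$ to a
concept that uses a missing option would gain at least
$\epsilon\ln(1/\epsilon)-O(\epsilon)$. So the objective is differentiable at
$p$, and optimality in the direction of $\vc$ gives
\[
-\sum_k\ln\pi^k(c^k)-A(\vc)\le H(\vpi)-\ex_p[A]\le0 .
\]
Apply Theorem~\ref{thm:upper} with this $\vpi$, and set
$a_k(i)=b_k(i)-\ln\pi^k(i)$. Then
$\sum_ka_k(c^k)\le69A(\vc)+1\le70A(\vc)$, and the stated regret bound holds.
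Finally, \eqref{eq:pool} gives
\[
R_T^\vc\le F\big(70A(\vc),V_T^\vc\big)\le\sqrt{630A(\vc)V_T^\vc}+630A(\vc).
\qedhere
\]
\end{proof}

\subsection{Corollary~\ref{cor}}
\begin{proof}
The maximum of $H+\Omega_T$ is at least $1$, as the midpoint of two distinct
concepts shows. The first claim is then Theorem~\ref{thm:main} for constant
$A$. For (a), the maximum is attained at the uniform distribution.

For (b), let $x=m/K$. In every usage the weights on option $1$ sum to $m$. By
concavity the maximum is attained where they all equal $x$, and there
$G=2x(1-x)\in[x,2x]$. So $\max\Omega_T$ is of order $K\ln(1+xL)$. The entropy
per coordinate is at most $z=x\ln(e/x)$. Since $z\le1$ and
$\ln(e/x)\le\ln(eK)\le L$, we have $z\le2\ln(1+z)\le2\ln(1+xL)$. The entropy
therefore does not change the order.

For (c), we always have $H+\Omega_T\le K\ln2+K\ln(1+L)$. For the lower bound,
choose for each $k$ two concepts that differ in coordinate $k$, and average
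these $2K$ concepts. The resulting usage has $G(v^k)\ge1/(2K)$ for all $k$. If
$L\ge4K^2$, it follows that $\Omega_T(\vv)\ge K\ln(1+\sqrt L)$. For
$\C=\{0,1\}^K$ the uniform distribution has $G(v^k)=\frac12$ for all $k$, which
gives the same order with no further condition on $T$.
\end{proof}

\end{document}
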